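\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\def\I{{\mathcal I}}
\def\J{{\mathcal J}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\fd{{\mathfrak d}}
\def\ve{\varepsilon}
\def\al{\alpha}
\def\sbs{\subset}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Lower Envelopes and Continuous Scalarizations in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a weakly compactly generated Banach space $X$ we determine the complete metric spaces over which every $c$-regular family of weak-$*$ compact convex subsets of $X^*$ has a continuous selection. There are exactly two obstructions. One is a copy of the Baire space and appears as soon as $X$ is nonseparable. The other is a Cantor set and appears when the density of $X$ reaches the dominating number $\fd$. As an application we decide when $c$-regular families of ordering cones have continuous linear scalarizations.
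\end{abstract}
\maketitle

\section{Introduction}

Suppose that a weak-$*$ compact convex set $\J_a$ in the dual of a Banach space $X$ is attached to each point $a$ of a metric space $A$. The lower envelope of a vector $x\in X$ is the function $a\mapsto\min\{y(x):y\in\J_a\}$. G\"o\u{g}\"u\c{s} \cite{Gogus11} studied the continuity of these functions by means of $c$-regularity, a notion which comes from pluripotential theory \cite{Gogus05}. Its main requirement is that every point of a fiber $\J_a$ can be approached through the nearby fibers along any sequence tending to $a$. Each sequence is treated separately. We ask whether such choices can be made coherently: \emph{does a $c$-regular family have a weak-$*$ continuous selection?} If so, continuous lower envelopes have a simple explanation, since they are then infima of the continuous functions $a\mapsto f(a)(x)$ given by the selections $f$.

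For separable $X$ the answer is yes, by Michael's theorem \cite{Michael}. The closest earlier work on nonseparable $X$ is that of Corson and Lindenstrauss \cite{CL} and its extension by Marciszewski \cite{Marc}. The latter proved that if $X$ is weakly $\mathcal K$-analytic and $A$ is \emph{separable}, then every lower semicontinuous multifunction from $A$ to the nonempty weak-$*$ closed convex subsets of the dual ball has a continuous selection. Countable domains are studied in \cite{FGS}, and the connection with sublinear operators is developed in \cite{Linke}. It is classical that lower semicontinuous multifunctions with nonmetrizable range can fail to have selections; see \cite{CL,Magerl}. Here the domain is metric and the multifunction is both lower and upper semicontinuous, and these two features together make the answer more delicate.

We give a complete answer when $X$ is weakly compactly generated and $A$ is complete (Theorem \ref{Th:main}). Let $A_\kappa$ be the closed set of points of $A$ all of whose neighborhoods have density at least $\kappa$. Then a $c$-regular family without a continuous selection exists if and only if one of the following holds:
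\begin{enumerate}
\item[(B)] $\dens X\geq\aleph_1$, and $A_{\aleph_1}$ contains a closed copy of the Baire space $\N^\N$;
\item[(C)] $\dens X\geq\fd$, and $A_{\fd}$ contains a copy of the Cantor set.
\end{enumerate}
Here $\fd$ is the dominating number. Thus selections can fail to exist in every nonseparable Hilbert space. On the other hand they exist over many domains which are not locally separable, where no theorem for lower semicontinuous maps is possible (Remark \ref{Rem:lsc}). For $X=\ell_2(\aleph_1)$ and one explicit closed subset $A$ of a Hilbert space, the question is independent of ZFC (Corollary \ref{Cor:ex}).

In vector optimization the fibers generate the polar cones of a family of ordering cones $K_a$. It is shown in \cite{Gogus11} that $c$-regularity makes the gauge functions and the steepest descent directions of \cite{DS} continuous in $a$. A continuous selection is a way of replacing the nonlinear gauge by a weighted sum whose weights depend continuously on $a$. In Section \ref{Sec:cones} we show that (B) and (C) are also the only obstructions to this, and that they occur for pointed cones with a common interior point.

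Section \ref{Sec:creg} contains the preliminaries. Selections are constructed in Section \ref{Sec:shrink} and counterexamples in Section \ref{Sec:counter}. The two are combined in Section \ref{Sec:env}.

\section{$C$-regularity}\label{Sec:creg}

Throughout, $X$ is a real Banach space, $X^*$ carries the weak-$*$ topology, $A$ is a metric space, and $\N=\{0,1,\dots\}$. The cardinal $\fd$ is the least size of a set $\mathcal D\sbs\N^\N$ such that every $h\in\N^\N$ is bounded at all coordinates by some member of $\mathcal D$. It has uncountable cofinality, and both $\fd=\aleph_1$ and $\fd>\aleph_1$ are consistent with ZFC \cite{Blass}.

A \emph{family} $\J$ on $A$ assigns to each $a\in A$ a nonempty compact convex set $\J_a\sbs X^*$. A \emph{selection} is a map $f:A\to X^*$ with $f(a)\in\J_a$ for all $a$. Put
\[\I x(a)=\min_{y\in\J_a}y(x),\qquad G(a,x)=\max_{y\in\J_a}y(x)=-\I(-x)(a).\]
The family is \emph{$c$-regular} if the following hold whenever $a_j\to a$:

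(R1) every sequence $y_j\in\J_{a_j}$ has a subsequence converging to a point of $\J_a$;

(R2) every point of $\J_a$ is the limit of a sequence $y_j\in\J_{a_j}$.

\noindent This is the definition of \cite{Gogus11}, with its standing conditions $\J0$--$\J3$ included.

We call $\J$ \emph{continuous}, and $G$ a \emph{gauge}, if all the envelopes $\I x$ are continuous. So the gauges are the functions on $A\times X$ which are continuous in $a$ and are continuous and sublinear in $x$. Smaller gauges correspond to smaller fibers. A locally finite convex combination of gauges with continuous coefficients is a gauge. The fiber $\J_a$ is a single point exactly when $G(a,\cdot)$ is linear, that is, when the \emph{width} $G(a,x)+G(a,-x)$ vanishes for every $x$.

\begin{Lemma}\label{Lem:basic}
Let $\J$ be a continuous family with gauge $G$.
\begin{enumerate}
\item The fibers are locally bounded in norm, and $G$ is continuous on $A\times X$.
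\item An open set which meets $\J_a$ meets $\J_b$ for all $b$ near $a$.
\item For $u\in X$ and $\ve>0$ the slices
\[\J[u,\ve]_a=\{y\in\J_a:y(u)\geq G(a,u)-\ve\}\]
form a continuous family.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $a_j\to a$, then $\bigcup_j\J_{a_j}$ is bounded by the uniform boundedness principle. This gives (1). For (2), map $X^*$ to $\R^k$ by finitely many vectors of $X$. By (1) the support functions of the images of the fibers vary continuously, uniformly on the unit sphere. Hence the images vary continuously in the Hausdorff metric.

By the minimax theorem the support function of $\J[u,\ve]_a$ at $x$ is
\[\inf_{t\geq0}\big(G(a,x+tu)-tG(a,u)+t\ve\big).\]
The bracket equals $G(a,x)$ at $t=0$ and is always at least $t\ve-G(a,-x)$. So, locally in $a$, the infimum may be taken over a fixed compact interval. This proves (3).
\end{proof}

A \emph{Markushevich basis} of $X$ is a biorthogonal system $(x_i,y_i)_{i\in I}$ in $X\times X^*$ such that the $x_i$ span a dense subspace and the $y_i$ separate points. The space $X$ is \emph{weakly Lindel\"of determined} (WLD) if it has such a basis for which $\supp y=\{i:y(x_i)\ne0\}$ is countable for every $y\in X^*$; see \cite[Chapter 5]{HMVZ}. Our positive results hold under the following hypothesis:

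\smallskip
(H) $X$ is WLD and has an equivalent norm whose dual norm is strictly convex.
\smallskip

\noindent It is satisfied by weakly compactly generated spaces \cite{AL}, in particular by reflexive spaces and by $c_0(I)$. More generally it is satisfied by all weakly countably determined spaces \cite{Merc,HMVZ}, which include the weakly $\mathcal K$-analytic ones.

The next lemma is the usual construction of projections in such spaces, which goes back to \cite{AL}.

\begin{Lemma}\label{Lem:proj}
Let $X$ be WLD, let $G$ be a gauge on $A$, let $\lambda\geq\dens A$ be infinite, and let $z^*\in X^*$. There is a projection $P$ on $X$ such that $\|P\|\leq1$, $\dens PX\leq\lambda$, $P^*z^*=z^*$, and $G(a,Px)\leq G(a,x)$ for all $a$ and $x$.
\end{Lemma}

\begin{proof}
Let $D\sbs A$ be dense with $|D|\leq\lambda$. Closing off in countably many steps, we find $\Lambda\sbs I$ with $|\Lambda|\leq\lambda$ and $\supp z^*\sbs\Lambda$ which has the following property. If $u$ is a rational combination of the $x_i$, $i\in\Lambda$, then on the dual ball and on each $\J_a$, $a\in D$, the maximum of $y(u)$ is attained at a functional supported in $\Lambda$.

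Let $Y$ and $Z$ be the closed spans of the $x_i$ with $i\in\Lambda$ and $i\notin\Lambda$, respectively. Functionals supported in $\Lambda$ vanish on $Z$. Hence, for $u$ as above, $z\in Z$ and $a\in D$,
\[\|u\|\leq\|u+z\|,\qquad G(a,u)\leq G(a,u+z).\]
By continuity this holds for all $u\in Y$ and $a\in A$. So $X=Y\oplus Z$, and the projection onto $Y$ along $Z$ is as required.
\end{proof}

The following equivalence is stated in \cite[Corollary 3.3]{Gogus11}. We include a proof in the case we use.

\begin{Proposition}\label{Prop:creg}
If $X$ is WLD, a family is $c$-regular if and only if it is continuous.
\end{Proposition}

\begin{proof}
Conditions (R1) and (R2) make $G(\cdot,x)$ upper and lower semicontinuous, respectively. Conversely, let $\J$ be continuous and $a_j\to a$. A sequence $y_j\in\J_{a_j}$ is bounded and is supported in a countable set, so it has a convergent subsequence. The limit is dominated by $G(a,\cdot)$, so it lies in $\J_a$.

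Given $y\in\J_a$, apply Lemma \ref{Lem:proj} to the countable space $\{a,a_0,a_1,\dots\}$ with $z^*=y$. On this space the sets $P^*\J_b\sbs\J_b$ form a continuous family, with gauge $G(b,Px)$. They lie in a bounded, hence metrizable, subset of $P^*X^*$. Since $y\in P^*\J_a$, Lemma \ref{Lem:basic}(2) gives (R2).
\end{proof}

\section{Shrinking the fibers}\label{Sec:shrink}

Fix $X$. We call a closed set $S\sbs A$ \emph{reducible} if for every gauge $G$ on $A$ there is a gauge $G'\leq G$ on $A$ such that $G'(a,\cdot)$ is linear for all $a\in S$. Thus $A$ itself is reducible exactly when every continuous family on $A$ has a continuous selection. The first lemma is where upper semicontinuity of the fibers pays off.

\begin{Lemma}\label{Lem:diag}
Let $G_0\geq G_1\geq\dots$ be gauges and let $S\sbs A$ be closed. Suppose that $G_n(a,x)+G_n(a,-x)\to0$ for all $a\in S$ and $x\in X$. Then there is a gauge $G'\leq G_0$ which is linear over every point of $S$.
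\end{Lemma}

\begin{proof}
We may assume $S\neq\emptyset$. Take a locally finite partition of unity $(\rho_n)$ on $(0,\infty)$ in which each $\rho_n$ vanishes near $0$. Put
\[G'(a,x)=\begin{cases}\sum_n\rho_n(d(a,S))\,G_n(a,x),&a\notin S,\\ \lim_nG_n(a,x),&a\in S.\end{cases}\]
This function is sublinear in $x$, linear over $S$, and continuous in $a$ off $S$. For each $m$ we have $G'\leq G_m$ on a neighborhood of $S$. Hence on that neighborhood
\[-G_m(b,-x)\leq G'(b,x)\leq G_m(b,x).\]
Letting $b\to a\in S$ and then $m\to\infty$ shows that $G'(\cdot,x)$ is continuous at $a$.
\end{proof}

\begin{Lemma}\label{Lem:perm}
A closed set $S\sbs A$ is reducible in each of the following cases:
\begin{enumerate}
\item $S$ is contained in a reducible set;
\item $S$ is reducible as a subset of some open subspace $W\supset S$;
\item $S$ is a countable union of reducible sets;
\item $S$ is covered by the interiors of reducible sets.
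\end{enumerate}
\end{Lemma}

\begin{proof}
Case (1) is clear. In case (2), let $G'\leq G$ be a gauge on $W$ which is linear over $S$. Use $G+\phi\,(G'-G)$, where $\phi:A\to[0,1]$ is continuous, equals $1$ on $S$ and has closed support in $W$.

In case (3), write $S=\bigcup_nS_n$ and choose gauges $G=G_0\geq G_1\geq\dots$ with $G_{n+1}$ linear over $S_n$. A sublinear function below a linear one is equal to it, so Lemma \ref{Lem:diag} applies.

For (4), consider first a discrete family of reducible sets $S_i$, with corresponding gauges $G_i\leq G$. Choose a discrete family of open sets $W_i\supset S_i$ and continuous functions $\phi_i:A\to[0,1]$ equal to $1$ on $S_i$ and to $0$ off $W_i$. The gauge $G+\sum_i\phi_i\,(G_i-G)$ shows that $\bigcup_iS_i$ is reducible. Every open cover of the metric space $S$ has a $\sigma$-discrete closed refinement, so (4) follows from (1) and (3).
\end{proof}

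The next result is the main step of the positive part. We cut the fibers by slices which nearly maximize the norm. Over a compact set only finitely many slices can be used at each stage, and $\fd$ enters in deciding how many. The choice is an instance of Hurewicz's argument on the Menger property \cite{Hur}. The averaging over a tree of partitions of unity follows the idea of Milyutin maps, as in \cite{RSS}.

\begin{Proposition}\label{Prop:red}
Let $X$ satisfy {\rm(H)}. A closed set $S\sbs A$ is reducible in each of the following cases:
\begin{enumerate}
\item[(a)] $X$ is separable, or $S$ has a separable neighborhood;
\item[(b)] $S$ is a single point;
\item[(c)] $S$ is compact, and either $\dens X<\fd$ or $S$ has a neighborhood of density less than $\fd$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We may assume that $X\neq\{0\}$ and that the dual norm is strictly convex. Let $\J$ be a continuous family with gauge $G$.

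Suppose that $S$ has an open neighborhood of density at most $\lambda$, where $\lambda$ is infinite. By Lemma \ref{Lem:perm}(2) we may replace $A$ by this neighborhood. Take $P$ from Lemma \ref{Lem:proj}. The space $(PX)^*$ embeds isometrically in $X^*$, so it is strictly convex. If $G'\leq G$ is a gauge on $A\times PX$ which is linear over $S$, then $G'(a,Px)$ is a gauge on $A\times X$ with the same properties. We may therefore assume that $X$ is separable in case (a), and that $\dens X<\fd$ in case (c). From now on WLD is not used.

In case (a), let $(u_n)$ be a dense sequence in $X$ in which every term is repeated infinitely often. Put $\J^0=\J$ and $\J^{n+1}=\J^n[u_n,2^{-n}]$. The widths of $\J^n_a$ tend to $0$ in each direction $u_k$, hence in every direction. Now apply Lemma \ref{Lem:diag}.

We treat (b) and (c) together. For finite sequences $\sigma$ of unit vectors define continuous families by
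\[\J^\emptyset=\J,\qquad \J^{\sigma u}=\J^\sigma[u,2^{-|\sigma|}],\]
and let $G^\sigma$ be their gauges. The space $C(S)$ is separable. So by closing off we find unit vectors $u_0,u_1,\dots$ such that, for every finite sequence $\sigma$ of them, the functions $G^\sigma(\cdot,u_i)|_S$, $i\in\N$, are uniformly dense among the functions $G^\sigma(\cdot,u)|_S$, $\|u\|=1$. We identify such sequences $\sigma$ with finite sequences of indices. For a unit vector $u$ let $g_u(\sigma)$ be the least $i$ such that
\[G^\sigma(a,u_i)>G^\sigma(a,u)-2^{-|\sigma|}\qquad\text{for all }a\in S.\]
For $h\in\N^\N$ let $E_n(h)$ be the finite set of all $\sigma\in\N^n$ with $\sigma(k)\leq h(k)$ for $k<n$. It depends only on $h(0),\dots,h(n-1)$. Fix a norm dense subset $D$ of the unit sphere, with $|D|<\fd$ in case (c).

\smallskip
\noindent\textit{Claim: There is $h\in\N^\N$ such that, for every $u\in D$,}
\begin{equation}\label{eq:h}
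h(n)\geq\max\{g_u(\sigma):\sigma\in E_n(h)\}
\end{equation}
\textit{holds for infinitely many $n$.}

\smallskip
\noindent\textit{Proof of Claim:} Let $S=\{a\}$. For each $\sigma$ there is $i$ with $G^\sigma(a,u_i)>\sup_{\|u\|=1}G^\sigma(a,u)-2^{-|\sigma|}$. This $i$ bounds $g_u(\sigma)$ for all $u$, so $h$ can be chosen recursively.

In case (c), for $u\in D$ and $\tau\in\N^m$ let $H(u,\tau)$ consist of those $h$ which extend $\tau$ and violate \eqref{eq:h} for every $n\geq m$. By induction on $n$, the members of $H(u,\tau)$ take only finitely many values at $n$. So $H(u,\tau)$ is bounded by a single element of $\N^\N$. There are fewer than $\fd$ of these sets, so some $h$ lies in none of them. This proves the claim.

\smallskip
Fix such an $h$ and write $E_n=E_n(h)$. For $\sigma\in E_n$ and $i\leq h(n)$ put
\[\psi_{\sigma,i}(a)=\Big(G^\sigma(a,u_i)-\max_{j\leq h(n)}G^\sigma(a,u_j)+2^{-n}\Big)^+,\qquad
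\phi_{\sigma,i}=\frac{\psi_{\sigma,i}}{\sum_{j\leq h(n)}\psi_{\sigma,j}}.\]
The denominator is at least $2^{-n}$. Define $w_\emptyset=1$ and $w_{\sigma i}=w_\sigma\phi_{\sigma,i}$. Then
\[G_n(a,x)=\sum_{\sigma\in E_n}w_\sigma(a)\,G^\sigma(a,x)\]
is a decreasing sequence of gauges with $G_0=G$. By Lemma \ref{Lem:diag} it suffices to show that its widths tend to $0$ over $S$.

Suppose that they stay above $\eta>0$ for some $a\in S$ and some direction $x$. Consider those $\sigma\in\bigcup_nE_n$ for which $w_\sigma(a)>0$ and $\J^\sigma_a$ has width at least $\eta$ in the direction $x$. They form an infinite, finitely branching tree. By K\"onig's lemma it has an infinite branch $\beta$. By compactness the convex set $L=\bigcap_n\J_a^{\beta|n}$ has width at least $\eta$ in the direction $x$.

Let $y,y'\in L$ and $u\in D$, and let $n$ satisfy \eqref{eq:h}. Write $\sigma=\beta|n$ and $i=\beta(n)$. We use in turn $y'\in\J^{\sigma i}_a$, the inequality $\psi_{\sigma,i}(a)>0$, the inequality \eqref{eq:h}, and $y\in\J^\sigma_a$:
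\begin{align*}
\|y'\|\geq y'(u_i)&\geq G^\sigma(a,u_i)-2^{-n}\geq\max_{j\leq h(n)}G^\sigma(a,u_j)-2\cdot2^{-n}\\
&\geq G^\sigma(a,u)-3\cdot2^{-n}\geq y(u)-3\cdot2^{-n}.
\end{align*}
Here $n$ can be arbitrarily large and $u\in D$ is arbitrary, so $\|y'\|\geq\|y\|$. Hence the norm is constant on $L$. By strict convexity $L$ is a single point, a contradiction.
\end{proof}

\section{Families without continuous selections}\label{Sec:counter}

Let $\Sigma$ be $\N$ or $\{0\}$. We consider finite and infinite words in the alphabet $\Sigma\cup\{*\}$, and write $r\sbs s$ when $r$ is an initial segment of $s$. A \emph{tree} is a set of finite words closed under initial segments. Every finite word has the form $v_0*v_1*\dots*v_n$, where the \emph{blocks} $v_i$ are possibly empty words in $\Sigma$.

\begin{Lemma}\label{Lem:trees}
Let $\kappa=\aleph_1$ if $\Sigma=\N$, and $\kappa=\fd$ if $\Sigma=\{0\}$. There are trees $T_\gamma$, $\gamma\in\Gamma$, with $|\Gamma|=\kappa$, which have the following properties.
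\begin{enumerate}
\item Every infinite branch of every $T_\gamma$ contains infinitely many stars.
\item Let $\mathcal G$ be a set of finite words containing the empty word. Suppose that for all $s\in\mathcal G$ and $z\in\Sigma^\N$ there is a finite $v\sbs z$ with $sv*\in\mathcal G$. Then some $T_\gamma$ has an infinite branch with infinitely many initial segments in $\mathcal G$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\Sigma=\{0\}$, and let $\{g_\gamma:\gamma\in\Gamma\}$ be a dominating set of size $\fd$. Let $T_\gamma$ consist of the words whose blocks satisfy $|v_i|\leq g_\gamma(i)$ for all $i$. Then (1) holds. Given $\mathcal G$, choose $v_0,v_1,\dots$ recursively so that every word $v_0*\dots*v_n*$ lies in $\mathcal G$. Any $\gamma$ with $g_\gamma(i)\geq|v_i|$ for all $i$ witnesses (2).

Let $\Sigma=\N$. Recall that well-founded trees on $\N$ have countable ranks, that these ranks are unbounded in $\omega_1$, and that rank is monotone under inclusion \cite[Section 2.E]{Kechris}. For $\gamma\in\Gamma=\omega_1$ choose a nonempty well-founded tree $W_\gamma$ on $\N$ of rank at least $\gamma$. Let $T_\gamma$ consist of the words all of whose blocks lie in $W_\gamma$. Then (1) holds.

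For $s\in\mathcal G$ let $R_s$ be the tree of finite words $u$ in $\N$ such that $sv*\notin\mathcal G$ for every $v\sbs u$. It is well-founded by hypothesis. Since $\mathcal G$ is countable, some $\gamma<\omega_1$ exceeds the ranks of all the $R_s$. Then $W_\gamma\not\sbs R_s$, so for each $s\in\mathcal G$ there is $v\in W_\gamma$ with $sv*\in\mathcal G$. Iterating this from the empty word gives the required branch.
\end{proof}

The fibers in our examples are built from probability measures concentrated on a varying closed set. This device is familiar from the counterexamples of von Weizs\"acker and Filippov; see \cite{Filippov}. We use it as follows. A selection is safe only while it keeps its mass on certain finite subsets of $[0,1]$. These sets become dense along the branches of the trees $T_\gamma$, but each new one can be placed where the selection has little mass.

\begin{Theorem}\label{Th:counter}
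Let $X$ be a Banach space with a Markushevich basis and let $A$ be a metric space. If {\rm(B)} or {\rm(C)} holds, then there is a $c$-regular family $\J$ on $A$ with no continuous selection. Moreover, the fibers are uniformly bounded, each fiber separates the points of $X$, and there is $e\in X$ with $y(e)=1$ for all $y\in\bigcup_a\J_a$.
\end{Theorem}

\begin{proof}
Take $\Sigma=\N$ in case (B) and $\Sigma=\{0\}$ in case (C). Let $\kappa$, $\Gamma$ and $T_\gamma$ be as in Lemma \ref{Lem:trees}.

Normalize the basis $(x_i,y_i)_{i\in I}$ so that $\|y_i\|=1$. Then $x\mapsto(y_i(x))_{i}$ is an injective operator into $c_0(I)$ whose range contains the unit vectors. Its adjoint is injective, so it is a weak-$*$ homeomorphism on each ball. The adjoint therefore carries an example for $c_0(I)$, with $e$ a unit vector, to an example for $X$. So we assume that $X=c_0(I)$ and $X^*=\ell_1(I)$. By Proposition \ref{Prop:creg} it suffices to produce a continuous family. Since $|I|\geq\kappa$, we may write $I$ as a disjoint union $\N\cup\Gamma\cup I'$.

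\smallskip
\noindent\textit{Step 1: A closed subspace of $A$.}
By hypothesis we can identify $S=(\Sigma\cup\{*\})^\N$ with a closed subset of $A_\kappa$. For a finite word $s$ let $[s]\sbs S$ be the set of its infinite extensions, and pick $a_s\in[s]$. Choose numbers $\ve_s>0$ such that only finitely many of them exceed any given positive number.

The ball of radius $\ve_s$ about $a_s$ has density at least $\kappa$, and $\kappa$ has uncountable cofinality. So this ball contains a uniformly separated set $B_s$ of cardinality $\kappa$. Removing countably many points, we arrange that $B_s\cap S=\emptyset$. Passing to subsets of the same cardinality, chosen by a recursion of length $\kappa$, we arrange that the $B_s$ are pairwise disjoint. Choose distinct points $b(s,\gamma)\in B_s$ for those $\gamma$ with $s\in T_\gamma$, and let $A_0$ consist of $S$ and all these points. Then $A_0$ is closed in $A$, and the points $b(s,\gamma)$ are isolated in $A_0$. Put
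\[N_s=[s]\cup\{b(r,\gamma):r\supset s,\ r\in T_\gamma\}.\]

For $a\in S$ the sets $N_s$, $s\sbs a$, form a neighborhood base at $a$ in $A_0$. Indeed, they shrink to $a$ as $|s|\to\infty$. Conversely, let $b(r_k,\gamma_k)\to a$ and $s\sbs a$. Each $B_r$ is closed and misses $S$, so every word occurs only finitely often among the $r_k$. Hence $a_{r_k}\to a$. So for large $k$ the word $r_k$ is comparable with $s$ and is not an initial segment of $s$. That is, $r_k\supset s$.

\smallskip
\noindent\textit{Step 2: A continuous family of compact sets.}
For each $n$ let $(V_{n,m})_{m\in\N}$ be a sequence which lists every finite $2^{-n}$-dense set of rationals in $[0,1]$ infinitely often. Let $n(s)$ be the number of stars in $s$. Define finite sets $V_s\sbs[0,1]$ by
\[V_\emptyset=\emptyset,\qquad V_{sl}=V_s\quad(l\in\Sigma),\qquad V_{s*}=V_s\cup V_{n(s),|s|}.\]
They increase along each infinite word, and their union is dense if the word has infinitely many stars. For a finite or infinite word $w$ put
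\[V(w,\gamma)=\bigcup\{V_r:r\sbs w,\ r\in T_\gamma\}.\]

Let $\Gamma\cup\{\infty\}$ be the one-point compactification of the discrete space $\Gamma$, and let $Q=[0,1]\times(\Gamma\cup\{\infty\})$. For $a\in S$ and $b=b(s,\delta)$ define nonempty closed subsets of $Q$ by
\begin{align*}
F_a&=\big([0,1]\times\{\infty\}\big)\cup\bigcup_{\gamma\in\Gamma}\overline{V(a,\gamma)}\times\{\gamma\},\\
F_b&=\big([0,1]\times\{\delta\}\big)\cup\big(V_s\times\{\infty\}\big)\cup\bigcup_{\gamma\in\Gamma}V(s,\gamma)\times\{\gamma\}.
\end{align*}
We show that $c\mapsto F_c$ is upper and lower semicontinuous on $A_0$. Only the points $a\in S$ need attention.

Let $(t,\gamma)\in Q\setminus F_a$. Then $\gamma\in\Gamma$. Moreover $a$ is not a branch of $T_\gamma$, since otherwise $V(a,\gamma)$ would be dense. Choose $s\sbs a$ with $s\notin T_\gamma$. For all $c\in N_s$ the $\gamma$-section of $F_c$ is the same finite set $V(s,\gamma)$. So a neighborhood of $(t,\gamma)$ misses all these $F_c$. As $Q$ is compact, this gives upper semicontinuity.

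If $r\sbs a$ and $r\in T_\gamma$, then $V_r\times\{\gamma\}\sbs F_c$ for all $c\in N_r$. This gives lower semicontinuity at the points of $F_a$ with second coordinate in $\Gamma$. The points $(t,\infty)$ lie in $F_c$ for every $c\in S$, so it remains to approximate them when $c=b(r,\delta)$. If $a$ has infinitely many stars, we use that $V_s\times\{\infty\}\sbs F_c$ for $s\sbs a$ and $c\in N_s$. If $a$ has finitely many stars, it is not a branch of any $T_\gamma$. Then $\delta\to\infty$ as $b(r,\delta)\to a$, and we use the points $(t,\delta)\in F_c$.

\smallskip
\noindent\textit{Step 3: The fibers.}
Let $e_i$ denote the unit vectors of $\ell_1(I)$ and put $e_\infty=0$. Define a continuous map $\Phi:Q\to X^*$ by
\[\Phi(t,\gamma)=e_0+\sum_{k\geq1}2^{-k}t^ke_k+e_\gamma.\]
Let $C$ be the closed unit ball of $\ell_1(I')$. For $c\in A_0$ put
\[\J_c=\Big\{\int\Phi\,d\mu:\ \mu\text{ a Radon probability measure on }Q,\ \mu(F_c)\geq\tfrac9{10}\Big\}+C.\]
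This set is compact and convex, with support function
\[G(c,x)=\tfrac9{10}\max_{p\in F_c}\Phi(p)(x)+\tfrac1{10}\max_{p\in Q}\Phi(p)(x)+\max_{y\in C}y(x).\]
By Step 2 this is a gauge on $A_0$.

By Dugundji's construction \cite{Dug} there are a locally finite partition of unity $(\theta_j)$ on $A\setminus A_0$ and points $c_j\in A_0$ such that $\sum_j\theta_j\,g(c_j)$ extends each continuous function $g:A_0\to\R$ continuously. So putting $\J_a=\sum_j\theta_j(a)\J_{c_j}$ for $a\notin A_0$ gives a continuous family on $A$.

All members of the fibers have norm at most $4$ and have $0$-th coordinate $1$. So we take for $e$ the $0$-th unit vector of $c_0(I)$. Each fiber contains a translate of $\frac1{10}\Phi(Q)+C$. Hence a vector annihilated by a fiber has all its coordinates other than the $0$-th equal to zero, and then the $0$-th is zero as well.

\smallskip
\noindent\textit{Step 4: There is no continuous selection.}
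Suppose that $f$ is one. For $c\in A_0$ choose a measure $\mu_c$ representing $f(c)$ as in the definition of $\J_c$, and let $m_c$ be its marginal on $[0,1]$. The coordinates of $f(c)$ are
\[f(c)_k=2^{-k}\int t^k\,dm_c\quad(k\in\N),\qquad f(c)_\gamma=\mu_c([0,1]\times\{\gamma\})\quad(\gamma\in\Gamma).\]
By the Weierstrass theorem $c\mapsto m_c$ is weak-$*$ continuous. Therefore $c\mapsto m_c(V)$ is upper semicontinuous for every finite set $V$. Let
\[\mathcal G=\{s:\ m_c(V_s)<\tfrac14\text{ for all }c\in N_s\}.\]
This set contains the empty word.

Let $s\in\mathcal G$ and $z\in\Sigma^\N$, and put $q=sz$. There are infinitely many pairwise disjoint finite $2^{-n(s)}$-dense sets of rationals in $[0,1]$. Since $m_q(V_s)<\frac14$, one of them, say $V$, satisfies $m_q(V_s\cup V)<\frac14$. By upper semicontinuity there is $l\geq|s|$ such that $m_c(V_s\cup V)<\frac14$ for all $c\in N_{q|l}$. Choose $j\geq l$ with $V_{n(s),j}=V$. The word $r=(q|j)*$ satisfies $V_r=V_s\cup V$ and $N_r\sbs N_{q|l}$. So $r\in\mathcal G$.

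By Lemma \ref{Lem:trees} there are $\gamma\in\Gamma$ and a branch $a$ of $T_\gamma$ with infinitely many initial segments $s\in\mathcal G$. For each such $s$ consider the two points $b=b(s,\gamma)$ and $q=s000\dots$ of $N_s$. Every point of $F_b$ outside $[0,1]\times\{\gamma\}$ has its first coordinate in $V_s$. The $\gamma$-section of $F_q$ is contained in $V_s$. Consequently
\[f(b)_\gamma\geq\tfrac9{10}-m_b(V_s)>\tfrac{13}{20},\qquad f(q)_\gamma\leq\tfrac1{10}+m_q(V_s)<\tfrac7{20}.\]
Both $b$ and $q$ tend to $a$ as $|s|\to\infty$. This contradicts the continuity of $f$ at $a$.
\end{proof}

\section{Lower envelopes}\label{Sec:env}

We can now prove the characterization. The last step is a kernel argument of the kind used by Stone \cite{Stone}.

\begin{Theorem}\label{Th:main}
Let $X$ be a weakly compactly generated Banach space, or any Banach space satisfying {\rm(H)}. Let $A$ be a complete metric space. The following are equivalent.
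\begin{enumerate}
\item Every $c$-regular family on $A$ has a continuous selection.
\item For every $c$-regular family $\J$ on $A$, and all $a\in A$ and $x\in X$,
\[\I x(a)=\inf\{f(a)(x):f\text{ is a continuous selection of }\J\}.\]
\item Neither {\rm(B)} nor {\rm(C)} holds.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Proposition \ref{Prop:creg} we may read ``continuous'' for ``$c$-regular''. Clearly (2) implies (1). Applying (1) to the families $\J[-x,\ve]$ gives (2). Theorem \ref{Th:counter} shows that (1) implies (3).

Suppose that (1) fails, so that $A$ is not reducible. Let $O$ be the union of the interiors of all reducible sets, and let $Y=A\setminus O$. By Lemma \ref{Lem:perm}(4) every closed subset of $A$ contained in $O$ is reducible. In particular $Y\neq\emptyset$. By Proposition \ref{Prop:red}(a), $X$ is nonseparable and $Y\sbs A_{\aleph_1}$.

Let $B$ be a closed ball of $A$ of positive radius, centered at a point of $Y$. Then
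\begin{equation}\label{eq:kernel}
B\cap Y\text{ is not reducible.}
\end{equation}
Indeed, $B\cap O$ is a countable union of closed subsets of $A$ contained in $O$. If $B\cap Y$ were reducible, then $B$ would be reducible by Lemma \ref{Lem:perm}(3), and its center would lie in $O$.

Suppose first that none of the sets $B\cap Y$ is compact. By completeness no ball of $Y$ is totally bounded. We can therefore choose closed balls $Y_s$ of $Y$, indexed by finite sequences of integers, as follows. The ball $Y_s$ has radius at most $2^{-|s|}$, and the balls $Y_{sn}$, $n\in\N$, lie in $Y_s$ at mutual distances bounded below by a positive number. Then $\bigcap_k\bigcup_{|s|=k}Y_s$ is a closed copy of $\N^\N$ in $Y$. Thus (B) holds.

Otherwise there is a nonempty relatively open set $U\sbs Y$ with compact closure. For $a\in U$ and all small balls $B$ about $a$, the set $B\cap Y$ is compact, and by \eqref{eq:kernel} it is not reducible. By Proposition \ref{Prop:red}(b), $a$ is not isolated in $Y$. By Proposition \ref{Prop:red}(c), $\dens X\geq\fd$ and $a\in A_\fd$. So $U$ is a nonempty locally compact subset of $A_\fd$ without isolated points. It contains a Cantor set, and (C) holds.
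\end{proof}

For a cardinal $\kappa$ let $H_\kappa\sbs\ell_2(\kappa)$ be the union of the segments joining $0$ to the unit vectors. It is a complete metric space, and $0$ is the only point at which it can fail to be locally separable.

\begin{Corollary}\label{Cor:ex}
Let $\kappa$ be uncountable and $X=\ell_2(\kappa)$. The statement that every $c$-regular family on $A$ has a continuous selection is
\begin{enumerate}
\item true for $A=H_\kappa$;
\item false for $A=\N^\N\times H_\kappa$ and for $A=X$;
\item true for $A=[0,1]\times H_\kappa$ if and only if $\kappa<\fd$.
\end{enumerate}
In particular, for $X=\ell_2(\aleph_1)$ and $A=[0,1]\times H_{\aleph_1}$ it is independent of ZFC.
\end{Corollary}

\begin{proof}
In the four cases $A_{\aleph_1}$ is, respectively, a point, a copy of $\N^\N$, the space $X$, and a copy of $[0,1]$. The space $X$ contains a closed copy of $\N^\N$, since none of its balls is totally bounded. In every case $A_\fd=A_{\aleph_1}$ if $\kappa\geq\fd$, and $A_\fd=\emptyset$ otherwise. Apply Theorem \ref{Th:main}.
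\end{proof}

\begin{Remark}\label{Rem:lsc}
Lower semicontinuity alone is not enough over any space $A$ with a point $a_0\in A_{\aleph_1}$. Let $X=\ell_2(\aleph_1)$ and choose distinct reals $r_\al$, $\al<\omega_1$. For $n\geq1$ take pairwise disjoint closed discrete sets $B_n\sbs A\setminus\{a_0\}$ of size $\aleph_1$, lying within $1/n$ of $a_0$. Index $B_n$ by the pairs $\{\al,\beta\}$ with $0<|r_\al-r_\beta|<1/n$, and let the fiber over such a point be the segment $[e_\al,e_\beta]$. Let the fiber be $\{0\}$ at $a_0$ and the unit ball at all remaining points.

This family is lower semicontinuous, because a finite set of indices contains no pair indexing $B_n$ when $n$ is large. If $f$ were a continuous selection, then for each $\al$ we would have $f_\al<1/2$ on $B_n$ for all large $n$. One $n$ would serve uncountably many $\al$. Two of these index a point of $B_n$, and there $f_\al+f_\beta=1$, a contradiction.
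\end{Remark}

\begin{Remark}
Completeness of $A$ was used only in the last two paragraphs of the proof of Theorem \ref{Th:main}. We do not know whether that theorem holds without (H). Statement (2) says that the values of continuous selections are dense in each fiber. We do not claim that a continuous selection passes through every point.
\end{Remark}

\section{Continuous scalarizations and steepest descent directions}\label{Sec:cones}

Let $K_a$, $a\in A$, be closed convex pointed cones in $X$, with polar cones
\[K_a^+=\{y\in X^*:y\geq0\text{ on }K_a\}.\]
As in \cite{Gogus11}, let $\J$ be a family such that $\J_a$ generates $K_a^+$. We assume that $0\notin\J_a$. A \emph{continuous scalarization} is a weak-$*$ continuous map $f:A\to X^*$ with $f(a)\in K_a^+\setminus\{0\}$ for all $a$.

For a continuously differentiable map $F:\R^n\to X$, the \emph{steepest descent direction} $\nu[a,\al]$ at $\al\in\R^n$ is the minimizer of
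\[\nu\mapsto G(a,DF(\al)\nu)+\tfrac12\|\nu\|^2,\]
where the norm is Euclidean \cite{DS}. By the minimax theorem, $-\nu[a,\al]$ is the point of least norm in the compact convex set $DF(\al)^*\J_a\sbs\R^n$. If $\J$ is continuous, this set is Hausdorff continuous in $(a,\al)$, and so $\nu$ is continuous, as in \cite[Theorem 4.2]{Gogus11}. For $y\in X^*$ the vector $DF(\al)^*y$ is the gradient of the weighted sum $y\circ F$. So it is natural to ask whether $\nu$ can be followed by weighted sums with continuous weights.

\begin{Theorem}\label{Th:cones}
Let $X$ satisfy {\rm(H)} and let $A$ be a complete metric space.

a. Suppose that neither {\rm(B)} nor {\rm(C)} holds, and let $K_a$ and $\J_a$ be as above with $\J$ $c$-regular. Then the cones have a continuous scalarization. Moreover, for every $F$ and every $\ve>0$ there is a weak-$*$ continuous map $\lambda:A\times\R^n\to X^*$ with
\[\lambda(a,\al)\in\J_a,\qquad\big\|\nu[a,\al]+DF(\al)^*\lambda(a,\al)\big\|<\ve\]
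for all $a$ and $\al$.

b. Suppose that {\rm(B)} or {\rm(C)} holds. Then there are closed convex pointed cones $K_a$, all containing one fixed ball, whose polars have a $c$-regular family of generating sets not containing $0$, but which have no continuous scalarization.
\end{Theorem}

\begin{proof}
a. Any continuous selection is a continuous scalarization. Fix $(a_0,\al_0)$. The values at $a_0$ of the continuous selections form a convex set, which is dense in $\J_{a_0}$ by Theorem \ref{Th:main}(2) and the separation theorem. So some continuous selection $f$ satisfies
\[\|\nu[a,\al]+DF(\al)^*f(a)\|<\ve\]
at $(a_0,\al_0)$. Since $f$ is locally bounded, the left side is continuous, and the inequality holds on a neighborhood. Combine these selections by a locally finite partition of unity on $A\times\R^n$.

b. Take $\J$ and $e$ from Theorem \ref{Th:counter} and put
\[K_a=\{x\in X:y(x)\geq0\text{ for all }y\in\J_a\}.\]
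This closed convex cone is pointed, because $\J_a$ separates points. It contains a fixed ball about $e$, because the fibers are uniformly bounded and lie in the hyperplane $y(e)=1$. The cone $\bigcup_{t\geq0}t\J_a$ has a compact base in this hyperplane, so it is closed. By the bipolar theorem it equals $K_a^+$. If $f$ were a continuous scalarization, then $f(a)(e)>0$ for all $a$, and $a\mapsto f(a)/f(a)(e)$ would be a continuous selection of $\J$. This is impossible.
\end{proof}

In particular, part b applies when $A=X$ is a nonseparable Hilbert space, that is, when the ordering cone depends on the point of the objective space. There the gauge function and all steepest descent directions are continuous, and yet no continuous choice of nonzero positive weights exists.

\end{document}
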